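# The Cost of the Final Equivalence Query for Interleaving Parallel Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compositional learner must finally confirm that its $k$ components are correct and independent. We study the cost of doing so by complete testing, assuming only that the system is an interleaving of machines with at most $n$ states each, over unknown alphabets. Suppose the learned components are minimal and indecomposable, each with $p\ge2$ inputs and $q\ge2$ states. For fixed $p,q$ and $n\ge q^2+2$, we show that $\Theta(\log k)$ resets and $\Theta(k\log k)$ input symbols are necessary and sufficient. For fixed $p,q$, growing $n$ and any $k\ge\log_q n$, the optimal number of resets is $((1+o(1))\,p\log_q n)^n\log k$. The lower bounds hold for every such hypothesis, even if each component is known to be correct in isolation. The upper bounds are also attained by a computationally unbounded learner that has no equivalence oracle.

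## 1 Introduction

Active automata learning [1] relies on equivalence queries, which for a black-box system have to be implemented by testing. Labbaf, Groote, Hojjat and Mousavi [13] introduced the algorithm CL\*, which learns an interleaving of Mealy machines and discovers their alphabets along the way. They measure its cost in resets and input symbols. In their conclusions they report considerable redundancy in the last equivalence query, and suggest replacing it by one that examines only the dependencies between the learned components. We determine how much such a query can save.

A guarantee from testing requires an assumption about the system. Ours is the compositional form of the usual bound on the number of states: the system is an interleaving of *hidden components* with at most $n$ states each. Nothing is assumed about their alphabets. A hidden component may have any number of inputs, and may cut across the learned components.

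The main idea is that $n$ states can store at most $\log_2 n$ independent bits. A few tests therefore force every hidden component to consist of whole learned components, at most $\log_2 n$ of which have more than one state. All groups of this size can then be tested simultaneously. Conversely, a hidden component that implements a group can spend its spare states on a combination lock over the group's joint alphabet.

**Example.** A *flag* has two states, an input that sets it and an input that reads it. Let the hypothesis consist of many flags, and let $n=30$. A hidden component implementing $t$ flags has $30-2^t$ spare states, enough for any one of $(2t)^{30-2^t}$ locks. For $t=1,2,3,4$ these numbers are $2^{28}$, $4^{26}$, $6^{22}$ and $8^{14}$, and five flags do not fit. The third number is the largest. Checking pairs of components thus misses the largest family of locks.

We ask the following counterparts of the research questions in [13].

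**RQ1** How many resets does a complete equivalence query need?

**RQ2** How many input symbols does it need?

We take the $k$ components of the hypothesis to be minimal and indecomposable, with at most $n$ states each. Let $\Lambda$ be the largest number of locks on one group, as in the example. We prove that $\Lambda$ resets are necessary (Theorem 2). We also prove that $\Lambda\log 2k$ suffice, up to a factor polynomial in $n$, the largest component alphabet and the number of one-state components (Theorem 1).

When every component has $p\ge2$ inputs and $q\ge2$ states, we obtain matching bounds. For fixed $p,q$ and $n\to\infty$, the answer to RQ1 is

$$\bigl((1+o(1))\,p\,\min\{k,\log_q n\}\bigr)^{n}\,\log 2k ,$$

and the answer to RQ2 has an additional factor $k$ (Corollary 1). By comparison, if the hidden alphabets were promised to be the learned ones, running the components' test suites side by side would take $O(q^2p^{n-q+1})$ resets. Certifying independence is therefore cheap in the number of components but, for $k\ge\log_q n$, superexponential in the state bound.

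Two further results complete the picture. For $q^2+2\le n<q^3$ and large $k$, we determine the coefficient of $\log k$ up to polynomial factors (Theorem 4). For fixed $n,p,q$, the entire learning task takes $O(\log k)$ resets if computation is free (Theorem 5). CL\* starts with a separate learner for every input, and so uses at least $k$.

Section 2 discusses related work and Section 3 fixes notation. Section 4 constructs the test suite, Section 5 proves the lower bounds, and Section 6 treats learning. Section 7 concludes.

## 2 Related Work

Moore [16] introduced combination locks. Vasilevskii [19] and Chow [5] gave the W-method, which is complete for a given bound on the number of states. Vaandrager and Melse [18] show that such methods are complete for much larger fault domains. Kruger, Junges and Rot [12] reduce test suites under structural assumptions on the system. These constructions start from a state cover of the whole hypothesis, which in our setting has $q^k$ elements. Larrauri and Bloem [14] test a machine whose inputs are restricted by its context, whereas for us the architecture itself is under test.

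Moerman [15] learns products whose structure is visible in the outputs. Neele and Sammartino [17] learn synchronising components over known alphabets, and Henry, Mousavi, Neele and Sammartino [8] also infer the alphabets. Like [13], these algorithms rely on an equivalence oracle. The lower bounds of Kruger, Garhewal and Vaandrager [11] concern monolithic learning with such an oracle. We know of no earlier bounds specific to the fault domain studied here.

Our combinatorial tools are borrowed. We use the independent families of Kleitman and Spencer [10], the superimposed codes of Kautz and Singleton [9], and Bollobás's set-pair inequality [2]. Fixing all but two components, as in Theorem 3, is a standard step in lower bounds for covering arrays. Logarithmic bounds for covering orders of distinct events are known for sequence covering arrays [3] and hitting families of schedules [4]. There the number of interacting events is assumed to be bounded, while here a bound must be established by testing. Theorem 4 combines a capacity theorem of Gargano, Körner and Vaccaro [6] with a distribution of Gravin, Sun and Tang [7].

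## 3 Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms have base 2 unless indicated.

### 3.1 Machines and Their Composition

A finite state machine (FSM) is a complete deterministic Mealy machine. Outputs come from a fixed finite set $O$ with $|O|\ge2$. We write $\lambda_M(w)$ for the output sequence of $M$ on $w$, and $\mathrm{out}_M(w)$ for its last symbol. Two FSMs *agree on* $w$ if their output sequences on $w$ coincide. They are *equivalent* if they agree on all words.

The projection $P_J(w)$ deletes from $w$ the letters outside $J$. In the interleaving $M_1\parallel\dots\parallel M_m$ of FSMs with disjoint nonempty input alphabets, each input moves only the FSM that owns it, and that FSM supplies the output.

**Definition 1.** *(Hypothesis)* An FSM is *prime* if it is not equivalent to an interleaving of two FSMs. Given $n\ge2$, a *hypothesis* is an interleaving $H=H_1\parallel\dots\parallel H_k$ of minimal prime FSMs, where $H_i$ has $q_i\le n$ states. The alphabet $I_i$ of $H_i$ is a *block*, and $I=\bigcup_i I_i$. The hypothesis is *$(p,q)$-uniform* if $|I_i|=p$ and $q_i=q$ for all $i$.

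Splitting and minimising turns any interleaving of FSMs with at most $n$ states into an equivalent hypothesis. A component and its block are *stateless* if $q_i=1$, and *stateful* otherwise. By primality, a stateless block is a single input. Let $s$ be the number of stateless blocks, and put

$$p=\max_i|I_i|,\qquad \ell=\lfloor\log n\rfloor,\qquad A=p\ell+s .$$

**Definition 2.** *(Groups)* A *group* is a nonempty set $T\subseteq[k]$. We write $I_T=\bigcup_{i\in T}I_i$ and $q_T=\prod_{i\in T}q_i$, and $H_T$ for the interleaving of the $H_i$ with $i\in T$. The group is *small* if it has at most $\ell$ stateful members. The *lock number* of $H$ is

$$\Lambda=\max\{\,|I_T|^{\,n-q_T} : T\text{ a group with }q_T\le n\,\}.$$

A group with $q_T\le n$ is small, and a small group has $|I_T|\le A$. Hence $\Lambda\le A^n$.

### 3.2 Complete Test Suites

**Definition 3.** *(Completeness)* Let $\mathcal F_n$ be the class of interleavings of FSMs with at most $n$ states each, whose alphabets form any partition of $I$. A *test* is a word, and $M$ *passes* it if $M$ and $H$ agree on it. A finite set of tests is *complete* if every $M\in\mathcal F_n$ that passes all of them is equivalent to $H$. The least size of a complete suite is $R(H,n)$, and the least total length is $L(H,n)$.

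Each test costs one reset. Adaptivity does not help, because the queries that a correct deterministic tester makes on $H$ itself form a complete suite.

**Proposition 1** (W-method [5,19])**.** *Let $G$ be a minimal FSM with $r$ states and alphabet $J$. Let $S$ and $W$ be sets of words containing $\epsilon$, such that $S$ reaches every state of $G$ and $W$ separates every two states. Let $M$ be an FSM over $J$ with at most $n$ states. If $r>n$, then $M$ and $G$ disagree on a word of $SW$. If $r\le n$ and they agree on $S\,J^{\le n-r+1}\,W$, then they are equivalent.*

For each $H_i$, fix such sets $S_i$ and $W_i$, each with at most $q_i$ words, all shorter than $q_i$. For a group $T$, let $S_T$ be the concatenation of its sets $S_i$ in index order, and let $W_T=\bigcup_{i\in T}W_i$. Then $S_T$ reaches all $q_T$ states of $H_T$, and $W_T$ separates them.

## 4 A Compositional Equivalence Query

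The suite has two parts. The first forces every hidden alphabet to be that of a small group. The second applies the W-method to all small groups at once.

### 4.1 Confining the Hidden Components

**Definition 4.** *(Probe)* A *probe* of $H_i$ is a tuple $(u,x,v,y)$ with $u,v\in I_i^*$, $x,y\in I_i$ and $\mathrm{out}_{H_i}(uxvy)\ne\mathrm{out}_{H_i}(uvy)$.

A probe stores one bit through the presence or absence of $x$, and reads it back at $y$.

**Lemma 1.** *Every stateful $H_i$ has probes $(u_{ij},x_{ij},v_{ij},y_{ij})$, $j\in[p]$, not necessarily distinct, whose edges $\{x_{ij},y_{ij}\}$ connect $I_i$. The words $u_{ij}$ and $v_{ij}$ can be taken shorter than $n$.*

*Proof.* Consider the graph on $I_i$ with an edge $\{x,y\}$ for every probe, loops included. Suppose $I_i$ splits into nonempty sets $J,J'$ with no edge between them. For $y\in J$, deleting the letters of $J'$ from $w$ one at a time shows that $\mathrm{out}(wy)=\mathrm{out}(P_J(w)y)$. The same holds with $J$ and $J'$ exchanged. So $H_i$ is equivalent to the interleaving of its restrictions to $J$ and $J'$, contradicting primality.

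There is at least one probe. Otherwise $\mathrm{out}(wy)=\mathrm{out}(y)$ always holds, and $H_i$ is stateless. Take the probes of a spanning tree, or a loop if $|I_i|=1$, and repeat them as needed.

Finally, replace $u$ by a shortest word reaching the same state. Moore's bound on separating words [16], applied with each state labelled by its output on $y$, lets us take $|v|<n$. ∎

Put $D=(p^2+1)\ell$.

**Lemma 2.** *There is a set $B\subseteq\{0,1\}^k$ of size $O(p^4n^2\log2k)$, containing the zero vector, such that:*

- *(B1) on any $\ell+1$ coordinates, all $2^{\ell+1}$ patterns occur;*
- *(B2) for every $i$ and every set $J\not\ni i$ of at most $D$ coordinates, some $b\in B$ has $b_i=1$ and is zero on $J$.*

*Proof.* Condition (B1) consists of at most $(2k)^{\ell+1}$ requirements. A uniform vector meets each with probability at least $1/(2n)$. Condition (B2) consists of at most $(k+1)^{D+1}$ requirements. A vector of independent bits with mean $1/(D+1)$ meets each with probability at least $1/(3(D+1))$. By the union bound, $O(n\ell\log2k)$ vectors of the first kind and $O(D^2\log2k)$ of the second suffice. ∎

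For $j\in[p]$ and $b\in B$, define the test

$$\tau_j(b)=\prod_i u_{ij}\,x_{ij}^{\,b_i}\;\cdot\;\prod_i v_{ij}\,y_{ij},$$

where both concatenations range over the stateful components in index order. The output of $H$ at the displayed letter $y_{ij}$ depends only on $b_i$, and it differs for the two values of $b_i$.

**Lemma 3.** *If $M\in\mathcal F_n$ passes all tests $\tau_j(b)$, then the alphabet of each of its components equals $I_T$ for a small group $T$.*

*Proof.* We call the component alphabets of $M$ *cells*, and write $M_C$ for the component with cell $C$.

*Step 1: for each cell $C$ and each $j$, at most $\ell$ indices $i$ satisfy $y_{ij}\in C$.* Suppose that $\ell+1$ indices do. By (B1), there are $2^{\ell+1}>n$ vectors in $B$ that differ pairwise on them. Two of these vectors, $b$ and $b'$, leave $M_C$ in the same state after the first halves of $\tau_j(b)$ and $\tau_j(b')$. The second halves are identical, so $M$ gives the same outputs in both tests at all $\ell+1$ letters $y_{ij}$. The outputs of $H$ differ at one of them, a contradiction.

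Call a block *broken* if it lies in no single cell. Broken blocks are stateful. Call a cell *wide* if it meets more than $D$ stateful blocks.

*Step 2: if $I_i$ is broken, then some $y_{ij}$ lies in a wide cell.* By Lemma 1, there are $j$ and a cell $C$ with $y_{ij}\in C$ and $x_{ij}\notin C$. Suppose $C$ is not wide. By (B2), some $b\in B$ has $b_i=1$ and is zero on every other stateful block that meets $C$. Then $\tau_j(b)$ arises from $\tau_j(0)$ by inserting letters outside $C$. So $M$ gives the same output at $y_{ij}$ in both tests, whereas $H$ does not. This is again a contradiction.

*Step 3: no block is broken.* Suppose there are $\beta>0$ broken blocks. By Step 1, a cell contains letters $y_{ij}$ of at most $p\ell$ blocks. By Step 2, there are therefore at least $\beta/(p\ell)$ wide cells.

By Step 1 with $j=1$, a cell meets at most $\ell$ unbroken stateful blocks. Hence a wide cell meets more than $D-\ell=p^2\ell$ broken blocks. The number of pairs of a cell and a broken block that intersect thus exceeds $p\beta$. This is impossible, since a block has at most $p$ letters.

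Every cell is therefore a union of blocks. At most $\ell$ of these are stateful, by Step 1. ∎

### 4.2 Testing All Small Groups Together

For a small group $T$ with $q_T\le n$, let $E_T=S_T\,I_T^{\le n-q_T+1}\,W_T$. For a small group with $q_T>n$, choose an inclusion-minimal $U\subseteq T$ with $q_U>n$, and let $E_T=S_UW_U$. Minimality gives $q_U\le n^2$.

**Lemma 4.** *There is a set of at most $N=O(n^8A^3\Lambda\log2k)$ tests, of total length $O(n|I|N)$, such that for every small group $T$ and every $w\in E_T$, some test $\tau$ has $P_{I_T}(\tau)=w$.*

*Proof.* Draw a test $\alpha\mu\gamma$ from three independent parts.

- For $\alpha$, each stateful component, independently and in index order, contributes $\epsilon$ with probability $1/2$, and otherwise a uniform element of $S_i$.
- For $\gamma$, do the same with $W_i$.
- For $\mu$, choose $a\in[A]$ and $m\in\{0,\dots,n\}$ uniformly. Take a word of independent uniform letters of $I$ whose length is Poisson with mean $m|I|/a$.

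Write $w\in E_T$ as $\alpha'\mu'\gamma'$ according to its definition, with $\mu'=\epsilon$ if $q_T>n$. Since $T$ is small,

$$\Pr[P_{I_T}(\alpha)=\alpha']\ge2^{-\ell}n^{-2}\ge n^{-3},\qquad \Pr[P_{I_T}(\gamma)=\gamma']\ge2^{-\ell}n^{-1}\ge n^{-2}.$$

With probability at least $1/(2nA)$ we have $a=|I_T|$ and $m=|\mu'|$. In that case $P_{I_T}(\mu)$ has independent uniform letters from $I_T$, and its length is Poisson with mean $m$. By Stirling's formula, this length equals $m$ with probability at least $1/(3n)$. The letters then spell $\mu'$ with probability $|I_T|^{-m}\ge1/(A\Lambda)$. So the test projects to $w$ with probability at least

$$\pi=\frac1{6n^7A^2\Lambda}.$$

For a fixed $T$, the events for distinct words $w$ are disjoint, so $|E_T|\le1/\pi$. There are at most $2^s(k+1)^\ell$ small groups. Draw

$$N=\left\lceil\pi^{-1}\ln\bigl(3\cdot2^s(k+1)^\ell/\pi\bigr)\right\rceil$$

tests independently. This number has the stated order because $\Lambda\le A^n$. The probability that some pair $(T,w)$ is missed is at most $1/3$. A test has expected length at most $3n|I|$, so the total length exceeds $9n|I|N$ with probability at most $1/3$. Some outcome avoids both events. ∎

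**Theorem 1.** *Every hypothesis has a complete suite with $O(n^8A^5\Lambda\log2k)$ tests and total length $O(n^9A^5\Lambda\,|I|\log2k)$.*

*Proof.* Take the tests of Lemma 4 and the $p|B|$ tests $\tau_j(b)$, each of length at most $2nk$. The size bounds follow from $p\le A$.

Let $M\in\mathcal F_n$ pass them all. By Lemma 3, each component of $M$ has alphabet $I_T$ for a small group $T$. By Lemma 4, it agrees with $H_T$ on $E_T$. If $q_T>n$, this contradicts Proposition 1 for $H_U$ and the restriction of the component to $I_U$. Hence $q_T\le n$, and the component is equivalent to $H_T$ by Proposition 1. These groups partition $[k]$, so $M$ is equivalent to $H$. ∎

For instance, a $(p,n)$-uniform hypothesis has $\Lambda=1$ and $s=0$. Its $n^k$ states are then certified with $(np)^{O(1)}\log2k$ resets.

## 5 Lower Bounds and Tightness

### 5.1 Locks Shared by Several Components

**Lemma 5.** *Let $T$ be a group and let $w\in I_T^*$ with $1\le|w|\le n-q_T$. There is an $M_{T,w}\in\mathcal F_n$ that fails a test $\tau$ exactly when $w$ is a prefix of $P_{I_T}(\tau)$.*

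*Proof.* Let $w=w_1\cdots w_d$. Add states $c_0,\dots,c_{d-1}$ to $H_T$, and make $c_0$ initial. State $c_r$ copies the outputs and successors of the state that $H_T$ reaches on $w_1\cdots w_r$, with two exceptions. For $r<d-1$, input $w_{r+1}$ leads to $c_{r+1}$. In $c_{d-1}$, the output on $w_d$ is changed. Interleave this FSM with the $H_i$ for $i\notin T$. ∎

**Theorem 2.** *Every hypothesis satisfies $R(H,n)\ge\Lambda$.*

*Proof.* At least one test is needed, since $\mathcal F_n$ contains inequivalent machines. If $q_T<n$, a complete suite must expose $M_{T,w}$ for each of the $|I_T|^{n-q_T}$ words $w$ of length $n-q_T$. A test exposes at most one of them. ∎

In particular, $s$ stateless inputs force $s^{n-1}$ resets. The logarithmic dependence on $k$ thus relies on the components having state. We next show that this logarithm is necessary, with a large coefficient.

**Theorem 3.** *Let $H$ be $(p,q)$-uniform with $p,q\ge2$. Let $2\le t\le k$ and $q^t+2\le n$. Put $k'=k-t+2$ and $Z=((t-1)p)^{n-q^t-2}$. Then*

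$$R(H,n)\ge\frac{Z\log k'}{\log(3Z)},\qquad L(H,n)\ge\frac{Z\,k'\log k'}{\log(3Z)}.$$

*Both bounds hold even if the system is promised to agree with $H$ on $I_i^*$ for every $i$.*

*Proof.* Fix a complete suite and a set $T_0$ of $t-2$ components. Let $i$ and $j$ range over the other $k'$ components, and name the inputs of $H_i$ as $1_i,\dots,p_i$.

A *template* is a word of length $n-q^t-1$ over the disjoint union of $I_{T_0}$ and $[p]$ that begins with $1$. There are $Z$ templates. For a template $z$, let $z[i]$ be obtained by replacing each $a\in[p]$ with $a_i$. Define the following subsets of the suite:

- $X_{i,z}$ consists of the tests whose projection on $I_{T_0}\cup I_i$ begins with $z[i]$.
- $Y_i$ consists of the tests whose first letter from $I_i$ is $2_i$.

Let $N_i$ be the number of tests that contain a letter of $I_i$. For fixed $i$, the sets $X_{i,z}$ and $Y_i$ are pairwise disjoint subsets of these $N_i$ tests.

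For $i\ne j$, apply Lemma 5 with $T=T_0\cup\{i,j\}$ and $w=z[i]\,2_j$. This word uses at least two blocks, so $M_{T,w}$ satisfies the promise. A test that exposes it lies in $X_{i,z}\cap Y_j$. Hence $X_{i,z}\cap Y_j=\emptyset$ if and only if $i=j$.

Bollobás's inequality [2] states that finite sets with this intersection pattern satisfy $\sum_i\binom{|X_{i,z}|+|Y_i|}{|X_{i,z}|}^{-1}\le1$. Since $|X_{i,z}|+|Y_i|\le N_i$, the AM–GM inequality gives

$$\sum_i\log\binom{N_i}{|X_{i,z}|}\ge k'\log k'\qquad\text{for every }z.$$

For every $i$ we have $\sum_z|X_{i,z}|\le N_i$, and therefore

$$\prod_z\binom{N_i}{|X_{i,z}|}\le\sum_{r\le N_i}\binom{ZN_i}{r}\le(3Z)^{N_i}.$$

Summing the first inequality over $z$ and applying the second yields

$$\log(3Z)\sum_iN_i\ge Zk'\log k'.$$

The suite has at least $\sum_iN_i/k'$ tests and at least $\sum_iN_i$ symbols. ∎

We can now answer RQ1 and RQ2.

**Corollary 1.** *Fix $p,q\ge2$, and let $H$ range over the $(p,q)$-uniform hypotheses.*

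*(a) For fixed $n\ge q^2+2$ and all $k\ge2$, we have $R(H,n)=\Theta(\log k)$ and $L(H,n)=\Theta(k\log k)$.*

*(b) As $n\to\infty$, uniformly in $k$ and $H$, both $R(H,n)$ and $L(H,n)/k$ are*

$$\bigl((1+o(1))\,p\min\{k,\log_qn\}\bigr)^n\log2k .$$

*Proof.* Part (a) follows from Theorem 1 and from Theorem 3 with $t=2$.

In (b), factors $2^{o(n)}$ are absorbed by $(1+o(1))^n$. A group with $q_T\le n$ has at most $\min\{k,\log_qn\}$ members, so Theorem 1 gives the upper bounds.

For the lower bounds, let $t=\lfloor\log_q(n/\log n)\rfloor$. Then $t-1\sim\log_qn$ and $(tp)^{q^t+2}=2^{o(n)}$.

If $k\ge t$, Theorem 3 applies for large $n$, with $Z=((1-o(1))p\log_qn)^n$ and $\log(3Z)=2^{o(n)}$. Moreover $k'\ge2k/t$, and so $\log2k\le\log k'+\log t\le t\log k'$. This gives both bounds.

If $k<t$, the group $[k]$ and Theorem 2 give $L\ge R\ge(kp)^{n-q^t}=(kp)^n2^{-o(n)}$. In this case $k\log2k=2^{o(n)}$. ∎

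### 5.2 When Only Pairs Can Interact

Theorem 1 pays $tp$ for each spare state of a group of size $t$, while Theorem 3 charges $(t-1)p$. For $n<q^3$, at most two learned components fit in a hidden one. We show that for large $k$ the lower bound is then the right one. Up to polynomial factors, covering all interleavings of two components does not increase the coefficient of $\log k$.

We use two published results. Let $\mathcal G$ be a finite family of loopless digraphs on a finite set $V$. A *$\mathcal G$-code* is a subset of $V^N$ such that, for every $G\in\mathcal G$ and every ordered pair of distinct codewords $c,c'$, some $(c_r,c'_r)$ is an arc of $G$. For a distribution $\varphi$ on $V$, let $\omega(G,\varphi,\varepsilon,N)$ be the largest size of a $\{G\}$-code whose words have all letter frequencies within $\varepsilon$ of $\varphi$. Put

$$\Sigma(G,\varphi)=\lim_{\varepsilon\to0}\limsup_{N\to\infty}\tfrac1N\log\omega(G,\varphi,\varepsilon,N).$$

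**Proposition 2** (Gargano, Körner and Vaccaro [6])**.** *The largest $\mathcal G$-code in $V^N$ has size $2^{(\kappa+o(1))N}$, where $\kappa=\max_\varphi\min_{G\in\mathcal G}\Sigma(G,\varphi)$.*

For a set $\zeta=\{\zeta_1<\dots<\zeta_m\}$ and $X\subseteq[m]$, write $\zeta_X=\{\zeta_r:r\in X\}$.

**Proposition 3** (Gravin, Sun and Tang [7, Lemma 2.4])**.** *For all $m$ and $\varepsilon>0$, there are $K$ and a random $m$-element set $\zeta\subseteq[K]$ such that the laws of $\zeta_X$ and $\zeta_Y$ are within total variation distance $\varepsilon$ whenever $|X|=|Y|$.*

**Theorem 4.** *Let $p,q\ge2$ and $q^2+2\le n<q^3$, and put $h=n-q^2$. If $k$ is sufficiently large in terms of $n$ and $p$, then every $(p,q)$-uniform hypothesis satisfies*

$$(np)^{-O(1)}\,p^h\log k\ \le\ R(H,n)\ \le\ (np)^{O(1)}\,p^h\log k .$$

By contrast, $\Lambda\ge(2p)^h$ in this range.

*Proof.* The lower bound is Theorem 3 with $t=2$. For the upper bound we keep the tests $\tau_j(b)$ and cover the sets $E_T$ more economically. Completeness then follows as in Theorem 1.

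For small groups with $|T|\ge3$ we have $q_T>n$. The proof of Lemma 4, with $\mu=\epsilon$ and $\pi=n^{-5}$, covers their sets $E_T$ with $O(n^6\log2k)$ tests. The sets $E_{\{i\}}$ can be run side by side, in a number of tests independent of $k$. It remains to cover the pairs.

*Encoding tests.* Let $d=h+1$. Number the elements of every $S_i$ and $W_i$ by $[q]$, with repetitions if necessary, and the inputs of every block by $[p]$. A *plan* is an element of $[q]\times[p]^{\le d}\times[q]$. For any component, it specifies an access word, a middle word and a separating word. There are $\Pi\le2q^2p^d$ plans.

Apply Proposition 3 with $m=2d$ and $\varepsilon=1/4$. A *schedule* is a $d$-element subset of $[K]$. Let $V$ be the set of pairs of a plan and a schedule.

Assigning an element of $V$ to each component defines a test. It lists the access words in index order, then the middle letters, then the separating words. The $r$-th middle letter of a component is stamped with the $r$-th smallest element of its schedule. The middle letters are sorted by stamp, with ties broken by component index.

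For plans $\sigma,\sigma'$ and a partition of $[2d]$ into $d$-element sets $X,Y$, define a digraph on $V$ with the arcs

$$(\sigma,\zeta_X)\to(\sigma',\zeta_Y),\qquad\zeta\subseteq[K],\ |\zeta|=2d .$$

It has no loops, since $\zeta_X\ne\zeta_Y$. Let $\mathcal G$ be the family of these digraphs.

Consider a word $w\in E_{\{i,j\}}$. It is described by plans $\sigma,\sigma'$ for $i,j$, together with an interleaving of their middle words, of total length at most $d$. Choose $X$ and $Y$ to contain the positions of this interleaving that belong to $i$ and to $j$, respectively. If a test assigns to $(i,j)$ any arc of the resulting digraph, its projection on $I_{\{i,j\}}$ is $w$. So a $\mathcal G$-code of length $N$ with $k$ words, one per component, gives $N$ tests that cover all pairs.

*Constructing the code.* Let $\rho$ be the law of $\zeta$, let $\nu_X$ be the law of $\zeta_X$, and put $\nu=\nu_{[d]}$. Define $\varphi(\sigma,x)=\nu(x)/\Pi$. We claim that $\Sigma(G,\varphi)\ge1/(2\Pi)$ for every $G\in\mathcal G$.

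Let $G$ be given by $\sigma,\sigma',X,Y$. On the support of $\rho$, put

$$\rho'(\zeta)=\rho(\zeta)\min\left\{1,\ \frac{\nu(\zeta_X)}{\nu_X(\zeta_X)},\ \frac{\nu(\zeta_Y)}{\nu_Y(\zeta_Y)}\right\}.$$

The marginals of $\zeta_X$ and $\zeta_Y$ under $\rho'$ are pointwise at most $\nu$. The mass lost from $\rho$ is at most the sum of two total variation distances, so $\rho'$ has mass at least $1/2$.

For each $\zeta$, reserve a separate segment of $2\lfloor N\rho'(\zeta)/(2\Pi)\rfloor$ coordinates. Fill half of it with $(\sigma,\zeta_X)$ and half with $(\sigma',\zeta_Y)$, in every possible way. By the bound on the marginals, each $v\in V$ is used at most $N\varphi(v)$ times. The remaining coordinates can thus be filled in one fixed way so that the frequencies are $\varphi+o(1)$.

Two distinct words of this form differ on some segment. As both are balanced there, they exhibit its arc in both directions. They therefore form a $\{G\}$-code, of size at least $2^{N/(2\Pi)-o(N)}$. This proves the claim.

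By Proposition 2, the pairs are covered by $(2\Pi+o(1))\log k$ tests, and $2\Pi\le4q^2p^{h+1}$. ∎

## 6 Learning without an Equivalence Oracle

Consider a deterministic learner that is given $I$, $O$ and $n$, and must identify every member of $\mathcal F_n$ by running tests. Its tests on $H$ form a complete suite, so all our lower bounds apply to it. For an upper bound, we first show how to find a candidate.

Let $\mathcal F_{n,r}\subseteq\mathcal F_n$ consist of the interleavings whose components also have at most $r$ inputs each.

**Lemma 6.** *There is a set $U_r$ of $O(nr(2r)^{2n}\log2|I|)$ words, each of length $2n|I|$, such that any two inequivalent members of $\mathcal F_{n,r}$ disagree on one of them.*

*Proof.* Suppose that $\mathrm{out}_M(wy)\ne\mathrm{out}_{M'}(wy)$. Let $J$ be the union of the alphabets of the components that own $y$ in $M$ and in $M'$, so $|J|\le2r$. As functions of $w$, both outputs depend only on $P_J(w)$, and both are computed by Moore machines with at most $n$ states. By Moore's bound they differ on a word of $J^*$ of length at most $2n-2$.

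It therefore suffices that, for every $J$ with $1\le|J|\le2r$, every word of $J^{2n}$ is a prefix of $P_J(\tau)$ for some $\tau\in U_r$. These are at most $(|I|+1)^{2r}(2r)^{2n}$ requirements.

Draw an infinite word of independent uniform letters, and keep the first $2n$ occurrences of each letter. This does not affect the first $2n$ letters of any projection. Each requirement is thus met with probability at least $(2r)^{-2n}$, and the union bound gives the claim. ∎

**Theorem 5.** *There is a deterministic learner that, given only $I$, $O$ and $n$, identifies every $M\in\mathcal F_n$ up to equivalence by running tests. If $M$ is equivalent to a hypothesis with parameters $k,p,A,\Lambda$, the learner uses at most*

$$Q=(nA)^{O(1)}\bigl(\Lambda+(2p)^{2n}\bigr)\log2k$$

*resets and $Q|I|$ input symbols. No bound on its computation time is claimed.*

*Proof.* Give a test $\tau$ the cost $1+|\tau|/|I|$. For each $r\in[|I|]$, define a process as follows.

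1. Run $U_r$ and select a candidate in $\mathcal F_{n,r}$ consistent with the outputs. If there is none, stop this process.
2. Run a cheapest complete suite for the candidate. Such a suite can be found by exhaustive search, as $\mathcal F_n$ is finite up to isomorphism.
3. If the system passes, return the candidate and stop all processes. Otherwise stop only this process.

By completeness, any returned candidate is correct. Since $M$ is equivalent to a member of $\mathcal F_{n,p}$, Lemma 6 shows that process $p$ selects a correct candidate. By Lemma 6, Theorem 1 and $|I|\le pk$, the total cost of this process is

$$c\le(nA)^{O(1)}\bigl(\Lambda+(2p)^{2n}\bigr)\log2k .$$

Let $c_r$ be the cost incurred by process $r$, including its next test. The learner always advances an active process with the least value of $r^2c_r$. Until the learner returns, process $p$ is active with value at most $p^2c$. So process $r$ spends at most $p^2c/r^2$, and the total cost is less than $2p^2c$. ∎

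For uniform hypotheses with fixed $p,q\ge2$, this learner attains the bounds of Corollary 1(a). It also attains those of Corollary 1(b) when $k\ge\log_qn$, since $(2p)^{2n}\le(p\log_qn)^n$ for large $n$. In these ranges, learning the system has the same asymptotic cost as confirming a correct guess.

## 7 Conclusions

Under a bound on the size of the hidden components, the structure-aware equivalence query proposed in [13] exists. For stateful components of fixed size it needs only logarithmically many resets. For uniform hypotheses with $p,q\ge2$ and $n\ge q^2+2$, this is optimal. With many components, the coefficient of the logarithm grows like $((1+o(1))p\log_qn)^n$, because about $\log_qn$ learned components can share one lock.

These results concern worst-case guarantees, and we have not evaluated them experimentally. The polynomial factors are not optimised, and the proof of Theorem 4 needs extremely large $k$.

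We leave three questions open. The first is whether Theorem 3 also gives the coefficient of $\log k$ up to polynomial factors when $n\ge q^3$. The second is whether the learner of Theorem 5 can be made computationally efficient. The third is whether Lemma 3 has an analogue for the synchronising components of [8,17].
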